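# Which Maxims Are Kantian? Efficiency and the Recovery of the Moral Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

A Kantian player who adopts a scale for measuring actions commits to a way of responding to every action of her opponent. We ask which reaction functions, or maxims, can arise in this way. We consider smooth two-player social dilemmas with a compact action interval, one-sided externalities and payoffs concave in own action. A maxim is regular if it is smooth with nonzero slope, is costly at the margin, and leaves its follower better off at a positive rate as her partner cooperates more. We prove that a regular maxim is Kantian under some common scale if and only if it is efficient: no finite group of its followers can all gain by changing actions and partners without harming their opponents. The result concerns global Kantian optimality. The scale is automatically continuously differentiable, except for one possible kink when the maxim is increasing. Under a mild condition, behavior identifies the scale up to that kink and a power transformation. For increasing maxims with a monotone marginal rate of substitution, efficiency can be checked on two followers facing each other. For decreasing maxims, no bound on group size suffices. In the differentiated Bertrand game, one scale makes Stackelberg leadership the unique equilibrium against a continuum of rival types.

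## 1. Introduction

A multiplicative Kantian optimizer accepts an action profile if she would not want everyone's action multiplied by a common factor. With one-sided externalities, interior profiles accepted by all players are Pareto efficient (Roemer, 2010, 2019). Which profiles are accepted, however, depends on the units in which actions are measured (Sher, 2020; Roemer, 2020). Sloev and Lianos (2026c) turn this dependence into a commitment device: before meeting a Nash player, the Kantian selects a common increasing scale. By prescribing its elasticity at two points, they place one target outcome on her reaction curve.

A scale also determines the rest of that curve. This suggests a question that, to our knowledge, has not been asked. To which reaction functions can a Kantian commit herself by choosing a scale? The question matters to a player who must fix her scale before knowing her opponent. It also matters to an observer who elicits a schedule of conditional contributions, as in Fischbacher, Gächter and Fehr (2001), but cannot see the units in which the subject thinks.

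The answer makes no reference to units. Call a reaction function a maxim, and let finitely many followers of a maxim each face an opponent. The maxim is efficient if the followers can never all gain by changing their actions and redirecting who benefits whom, while every opponent acts as before and receives no less. Under the assumptions of Section 2, a regular monotone maxim is Kantian in some units exactly when it is efficient. This is a converse, for reaction functions, to the efficiency property of Kantian optimization.

The proof starts from the observation that the logarithm of the Kantian coordinate acts as a price schedule for actions. Linear duality then supplies a scale for each finite set of comparisons. The difficulty is to obtain one scale for all comparisons, because a limit of scales may have jumps and flat pieces. We show that optimality along a whole reaction curve forces any such limit to satisfy a differential inequality. This yields existence, smoothness and identification of the scale.

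The size of the group needed to test a maxim depends on its slope. An increasing regular maxim with a monotone marginal rate of substitution is Kantian as soon as two followers facing each other must choose the efficient symmetric action. In contrast, for every $n$ we construct a decreasing regular maxim in a public-good game that passes every test with $n$ followers and is Kantian under no scale.

The closest work is that of Sloev and Lianos. Besides the commitment model, they study the choice of reference point (2026a), support any interior efficient profile of a concave game by player-specific shifts (2026b), and describe how rescaling changes the first-order condition (2026d). Their results treat a given profile or a given scale, or align first-order conditions using player-specific scales. Here the scale is unknown and common, and it must support a continuum of profiles against all admissible deviations. Our price interpretation is related to the link between Kant and Lindahl in Roemer and Silvestre (2021) and to hedonic pricing (Rosen, 1974; Chiappori, McCann and Nesheim, 2010). The finite duality step follows the method of Scott (1964) and Afriat (1967).

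## 2. Model

Actions lie in $X=[\alpha,\beta]\subset(0,\infty)$. The Kantian player's payoff is a $C^2$ function $u(z,x)$ on $X^2$, where $z$ is the other player's action and $x$ is her own. The following assumptions hold throughout.

(A1) Concavity. The payoff is strictly concave in $x$.

(A2) One-sided externality. We have $\partial_1u>0$. Negative externalities are covered by first reflecting the interval $X$.

(A3) Efficient symmetric action. The function $u(x,x)$ has a unique maximizer $x^*$, and it is interior.

(A4) Temptation to free ride. We have $\partial_2u(z,x^*)<0$ for all $z\le x^*$.

These assumptions hold in the Bertrand game $u=x(10-x+z/2)$ on $[1,20]$. After reflection, they hold in the Cournot game $u=x(10-z-x)$ whenever $0<\alpha<5/2<\beta<5$. These are the payoff functions in the examples of Sloev and Lianos (2026c).

Let $M=-\partial_2u/\partial_1u$ be the marginal rate of substitution. By (A3), $M(x^*,x^*)=1$.

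A *maxim* is a function $k:X\to(\alpha,\beta)$. We write $k^j$ for its $j$-th iterate and set

$$U(z)=u(z,k(z)),\qquad m(z)=M(z,k(z)).$$

A maxim is *regular* if it is $C^2$, its derivative never vanishes, and

$$m(z)>0,\qquad m(z)k'(z)<1\qquad\text{for all }z\in X.\tag{2.1}$$

The first inequality says that the follower does more than her selfish best response. The second says that $U'=(1-mk')\,\partial_1u>0$. For decreasing maxims it follows from the first.

## 3. Scales, Prices and Efficiency

### 3.1. Kantian maxims

In Sloev and Lianos (2026c), actions are written as $x=f(y)$ with $f$ increasing and $f(0)=0$, and the Kantian considers multiplying both $y$-coordinates by $a>0$. Put $s=\ln f^{-1}$. Multiplication by $a$ adds $t=\ln a$ to both $s(z)$ and $s(x)$. The admissible proportional deviations from $(z,x)$ are therefore the profiles $(z',x')\in X^2$ with

$$s(z')-s(x')=s(z)-s(x).\tag{3.1}$$

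We call any continuous strictly increasing $s:X\to\mathbb R$ a *scale*. Every such function comes from some $f$. Positive affine transformations of $s$, which are power transformations of $y$, leave (3.1) unchanged.

A profile is *stable* under $s$ if no deviation (3.1) raises $u$. This is the Kantian's condition in a global transformed Nash–Kantian equilibrium. A maxim is *Kantian under $s$* if $(z,k(z))$ is stable for every $z\in X$.

If $s$ is $C^1$ with $\rho=s'>0$, the derivative of the payoff along a path of deviations is

$$\frac{du}{dt}=\frac{\partial_1u(z,x)}{\rho(x)}\left[\frac{\rho(x)}{\rho(z)}-M(z,x)\right].\tag{3.2}$$

### 3.2. The scale as a price schedule

A *comparison* is a triple $(z,z',x')\in X^3$ with $u(z',x')>U(z)$. For a function $s$, put $e(z)=s(z)-s(k(z))$ and consider the inequality

$$s(z')-s(x')\ge e(z).\tag{3.3}$$

If the player pays $s(z)$ for what she receives and earns $s(x)$ for what she does, (3.3) says that a better profile costs at least as much.

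**Lemma 1 (Price interpretation).** *For a regular maxim $k$ and a scale $s$, the following are equivalent: (i) $k$ is Kantian under $s$; (ii) every comparison satisfies (3.3); (iii) every comparison satisfies (3.3) strictly.*

*Proof.* Clearly (iii) implies (i). Assume (ii), and suppose that a comparison gives equality. Since $e(z)>s(\alpha)-s(\beta)$, we have $(z',x')\ne(\alpha,\beta)$. Slightly lowering $z'$ or raising $x'$ then contradicts (ii). Hence (iii) holds.

Assume (i). The deviations from a diagonal profile form the whole diagonal, so $x^*$ is the unique fixed point of $k$. Thus $e>0$ exactly on $(x^*,\beta]$.

Suppose that a comparison violates (3.3). Raising $z'$ raises the payoff, so by (i) it cannot produce equality in (3.3). We may therefore take $z'=\beta$. Then $e(z)>0$, so $z>x^*$. For $y\in[z,\beta]$, define $\xi(y)\in X$ by $s(\xi(y))=s(\beta)-e(y)$. Stability gives $u(\beta,\xi(y))\le U(y)$.

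Let $b$ maximize $u(\beta,\cdot)$. Since $\xi(z)<x'$ and $u(\beta,\xi(z))<u(\beta,x')$, concavity gives $\xi(z)<b$. Since $m(\beta)>0$, we have $\xi(\beta)=k(\beta)>b$. By continuity, $\xi(y)=b$ for some $y<\beta$. Then $U(\beta)\le u(\beta,b)\le U(y)$, which contradicts $U'>0$. ■

### 3.3. Efficient maxims

Let $n$ followers of $k$ face opponents who choose $z_1,\dots,z_n$. Each of these $2n$ people performs one action and benefits from one action. The followers may change their own actions and reassign the beneficiaries. Each opponent keeps his action and must receive at least as much as before. As in models of indirect reciprocity, a person's benefactor need not be her beneficiary.

Formally, profiles $(z_i',x_i')\in X^2$, $i=1,\dots,n$, are *feasible* if the lists

$$(z_1,\dots,z_n,\;x_1',\dots,x_n')\qquad\text{and}\qquad(k(z_1),\dots,k(z_n),\;z_1',\dots,z_n')\tag{3.4}$$

can be paired off so that each entry of the first is at least its partner in the second. Feasible profiles form an *improvement* if $u(z_i',x_i')>U(z_i)$ for all $i$. The maxim is *efficient* if there is no improvement for any $n$ and any $z_1,\dots,z_n$.

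A person may be assigned her own action, but this is immaterial, since one can double the group and send every action to the other copy. The definition also covers followers who face one another, because their $z_i$ and $k(z_i)$ cancel in (3.4). In particular, an efficient maxim has no fixed point $z\ne x^*$: the profile $(x^*,x^*)$ would be an improvement.

**Lemma 2 (Finite duality).** *An arbitrary maxim is efficient if and only if, for each finite set $F$ of comparisons, some scale $s_F$ satisfies (3.3) strictly on $F$.*

*Proof.* Suppose that the $n$ comparisons of an improvement satisfy (3.3) strictly under a scale $s$. Adding them shows that the sum of $s$ over the second list in (3.4) exceeds its sum over the first. This contradicts feasibility.

Conversely, let $p_1<\dots<p_r$ be the actions $z,k(z),z',x'$ occurring in $F$. Consider the strict inequalities (3.3) together with $s(p_{j+1})-s(p_j)>0$. Any solution extends to a scale. If there is none, Gordan's theorem gives a nontrivial nonnegative combination of these linear forms that vanishes identically. The forms have integer coefficients, so the weights can be taken to be integers. At least one comparison has positive weight, since the monotonicity inequalities alone are solvable.

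List the comparisons with their multiplicities. For every nondecreasing $\varphi$, the vanishing combination gives

$$\sum_i\big[\varphi(z_i)+\varphi(x_i')\big]\ge\sum_i\big[\varphi(k(z_i))+\varphi(z_i')\big].$$

Taking indicators of upper half-lines shows that the first list in (3.4), when sorted, dominates the sorted second list. This is an improvement. ■

Lemmas 1 and 2 give one direction of the characterization.

**Proposition 1 (Kantian maxims are efficient).** *A regular maxim that is Kantian under some scale is efficient.*

## 4. Results: Decreasing versus Increasing Maxims

Let $J\subseteq X$ be an interval with $k(J)\subset\operatorname{int}J$. A function $s:J\to\mathbb R$ *supports $k$ on $J$* if it is nondecreasing and satisfies (3.3) for all comparisons in $J^3$.

Every efficient maxim has a nonconstant supporting function on $X$. To see this, normalize the scales of Lemma 2 by $s_F(\alpha)=0$ and $s_F(\beta)=1$, and order the sets $F$ by inclusion. By Tychonoff's theorem a subnet converges pointwise, and its limit supports $k$. The limit is not yet known to be continuous or strictly increasing. The next lemma provides the required control.

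**Lemma 3 (Regularity of supporting functions).** *Let $k$ be regular and let $s$ support $k$ on $J$. Then $s$ is locally Lipschitz on $J$, and $\rho=s'$ satisfies*

$$\rho(k(z))=m(z)\rho(z)\quad\text{for almost every }z\in J.\tag{4.1}$$

*Moreover, for some constant $\Lambda$, the function $e^{-\Lambda x}\rho(x)$ is nonincreasing on the differentiability points of $s$ in $I=\operatorname{int}k(J)$.*

*Proof.* Write $s[a,b]=s(b)-s(a)$. By Taylor's formula there is a constant $C$ such that, for all small $h>0$ and uniformly in $z$, the profiles

$$\big(z+m(z)h+Ch^2,\;k(z)+h\big)\quad\text{and}\quad\big(z-h,\;k(z)-h/m(z)-Ch^2\big)$$

give payoffs above $U(z)$ whenever they lie in $X^2$. When all the points involved lie in $J$, (3.3) yields

$$s[k(z),k(z)+h]\le s[z,\,z+m(z)h+Ch^2],\tag{4.2}$$

$$s[z-h,z]\le s[k(z)-h/m(z)-Ch^2,\,k(z)].\tag{4.3}$$

We use these inequalities to slide a short interval to the left without decreasing its increment. Fix $p<q$ in $I$ with $s$ differentiable at $p$. Let $x=k(z)\in[p,q]$, let $h$ be small, and put $\delta=m(z)h+Ch^2$. Apply (4.2), and then apply (4.3) to the interval $[z,z+\delta]$. We obtain $s[x,x+h]\le s[\tilde x,\tilde x+\tilde h]$, where

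$$\tilde h=\frac{\delta}{m(z+\delta)}+C\delta^2=h+O(h^2),$$

$$\tilde x=k(z+\delta)-\tilde h=x-\big(1-m(z)k'(z)\big)h+O(h^2).$$

By (2.1), there are positive constants $c_1,C_1,\Lambda$, depending only on $u$ and $k$, such that

$$c_1h\le x-\tilde x\le C_1h,\qquad|\ln(\tilde h/h)|\le\Lambda(x-\tilde x).$$

Repeat this step as long as the left endpoint exceeds $p$. During this process the length stays within a factor $e^{\Lambda(q-p)}$ of $h$. For small $h$, every step is therefore valid and the process stops. The final interval lies within $O(h)$ of $p$ and has length at most $e^{\Lambda(x-p)}h+O(h^2)$. Differentiability at $p$ gives

$$s[x,x+h]\le e^{\Lambda(x-p)}\rho(p)h+o(h),\quad\text{uniformly in }x\in[p,q].$$

This proves the monotonicity claim. Summing over fine partitions shows that $s$ is Lipschitz on $[p,q]$. A monotone function is differentiable almost everywhere, so $s$ is locally Lipschitz on $I$.

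By (4.3), if $s$ is Lipschitz near $k(z)$, it is Lipschitz near $z$. The map $k$ sends interior points of $J$ into $I$, and sends any endpoint belonging to $J$ into $\operatorname{int}J$. Hence $s$ is locally Lipschitz on $J$.

Finally, $k$ is a diffeomorphism onto its image, so for almost every $z$ the function $s$ is differentiable at both $z$ and $k(z)$. Dividing (4.2) and (4.3) by $h$ and letting $h\to0$ gives (4.1). ■

### 4.1. Decreasing maxims

**Proposition 2 (Characterization for decreasing maxims).** *A regular decreasing maxim is Kantian under some scale if and only if it is efficient. Every such scale has a positive Lipschitz derivative. If the fixed points of $k^2$ form a set of measure zero, the scale is unique up to a positive affine transformation.*

*Proof.* Let $s$ be any nonconstant supporting function on $X$, and restrict $\rho$ to a set of full measure on which the conclusions of Lemma 3 hold. For $z<w$ in $I$,

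$$\rho(w)\le e^{\Lambda(w-z)}\rho(z).$$

Since $k(w)<k(z)$, we also have $\rho(k(z))\le e^{\Lambda(k(z)-k(w))}\rho(k(w))$. The functions $k$ and $\ln m$ are Lipschitz, so (4.1) turns this into

$$\rho(z)\le e^{\Lambda'(w-z)}\rho(w)$$

for a constant $\Lambda'$. Thus, up to a null set, either $\rho$ vanishes on $I$ or $\ln\rho$ is Lipschitz on $I$. By (4.1), the same alternative holds on $X$. Since $s$ is Lipschitz and nonconstant, the second case applies. Hence $s$ is a scale with a positive Lipschitz derivative.

An efficient maxim has such a supporting function and is Kantian under it by Lemma 1. The converse is Proposition 1. Every scale under which $k$ is Kantian supports $k$, so it has the stated regularity.

For uniqueness, let $r$ be the ratio of the derivatives of two such scales. It is Lipschitz, and $r\circ k=r$ by (4.1). On each component of the set $\{z:k^2(z)\ne z\}$, the iterates of the increasing map $k^2$ converge to the same endpoint. So $r$ is constant on each component. Under the stated hypothesis, $r'=0$ almost everywhere, and $r$ is constant. ■

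### 4.2. Increasing maxims

Suppose that $k$ is regular and increasing and that $x^*$ is its only fixed point. Since $m(x^*)=1$, (2.1) gives $k'(x^*)<1$. Therefore $k^j\to x^*$ and $(k^j)'\to0$, uniformly and at a geometric rate. The product

$$\rho_0(z)=\prod_{j=0}^{\infty}\frac1{m(k^j(z))}\tag{4.4}$$

thus defines a positive $C^1$ solution of (4.1) with $\rho_0(x^*)=1$. This is the classical way to solve such equations (Kuczma, 1968). Define

$$\sigma(z)=\int_{x^*}^z\rho_0(y)\,dy,\qquad E(z)=\sigma(z)-\sigma(k(z)).$$

Then $E(x^*)=0$ and $E'=(1-mk')\rho_0>0$.

**Proposition 3 (Characterization for increasing maxims).** *A regular increasing maxim is Kantian under some scale if and only if it is efficient. In that case $x^*$ is its only fixed point, and every such scale satisfies*

$$s'=c_L\rho_0\ \text{ on }[\alpha,x^*),\qquad s'=c_R\rho_0\ \text{ on }(x^*,\beta]\tag{4.5}$$

*for some constants $c_L\ge c_R>0$.*

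*Proof.* By Proposition 1 we may assume that $k$ is efficient. Then $x^*$ is its only fixed point.

*Step 1: the form of supporting functions.* Let $s$ support $k$ on $X$. By Lemma 3, $\rho$ has a left limit $c_L$ and a right limit $c_R\le c_L$ at $x^*$, along differentiability points. For almost every $z$, (4.1) shows that $\rho/\rho_0$ is constant along the sequence $k^j(z)$. This sequence converges to $x^*$ without changing sides. Hence (4.5) holds almost everywhere, and then everywhere by integration, with $c_L\ge c_R\ge0$. If $s$ is a scale, then $c_R>0$, which proves the last assertion. The same argument shows that any supporting function on $(x^*,\beta]$ is a nonnegative multiple of $\sigma$ plus a constant.

Now take a nonconstant supporting function on $X$. If $c_R>0$, it is a scale, and Lemma 1 completes the proof. Otherwise $\sigma_-=\min(\sigma,0)$ supports $k$ on $X$. We assume this from now on.

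*Step 2: the right side.* Fix $p\in(x^*,k(\beta))$ and renormalize the scales of Lemma 2 by $s_F(p)=-1$ and $s_F(\beta)=0$. A subnet converges pointwise to a nondecreasing function $\tilde s:X\to[-\infty,0]$. Let $\tau=\inf\{y:\tilde s(y)>-\infty\}\le p$.

Suppose that $\tau>x^*$. Then $\tau=k(z_0)$ for some $z_0\in(\tau,\beta)$. Choose $x'>\tau$ with $u(\beta,x')>U(z_0)$, and choose $z\in(\tau,z_0)$. The triple $(z,\beta,x')$ is a comparison, so eventually

$$s_F(k(z))>s_F(z)+s_F(x').$$

The right side has a finite limit, although $k(z)<\tau$. This is a contradiction.

Thus $\tilde s$ is finite and nonconstant on $(x^*,\beta]$ and supports $k$ there. By Step 1 and continuity, $\sigma$ satisfies (3.3) for all comparisons in $[x^*,\beta]^3$.

*Step 3: joining the two sides.* We show that the scale $s=\sigma_-+\eta\max(\sigma,0)$ satisfies (3.3) when $\eta>0$ is small. Below, $c$ and $C$ denote positive constants, possibly changing from line to line, that depend neither on $\eta$ nor on the comparison.

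By (A3), every comparison satisfies $u(z',x')-u(x',x')>U(z)-U(x^*)$. The derivatives $\partial_1u$, $U'$ and $E'$ are bounded above and bounded away from zero. Hence

$$z'-x'\ge cE(z)\ \text{ if }z\ge x^*,\qquad x'-z'\le C|E(z)|\ \text{ if }z<x^*.\tag{4.6}$$

First let $z\ge x^*$, so that $e(z)=\eta E(z)$ and $z'\ge x'$. If $x'\ge x^*$, Step 2 applies. If $z'\le x^*$, then (4.6) gives $s(z')-s(x')\ge cE(z)\ge\eta E(z)$.

In the remaining case $x'<x^*<z'$, put $d=x^*-x'$ and $z''=\min(\beta,z'+Cd)$ with $C$ large. If $z''<\beta$, then $u(z'',x^*)\ge u(z',x')>U(z)$, and Step 2 gives $\sigma(z'')\ge E(z)$. If $z''=\beta$, this inequality holds because $\sigma(\beta)\ge\sigma(z)\ge E(z)$. Therefore

$$s(z')-s(x')=\eta\sigma(z')-\sigma(x')\ge\eta E(z)-\eta Cd+cd\ge e(z).$$

Next let $z<x^*$, so that $e(z)=E(z)<0$. Only $x'>z'$ needs attention. If $x'\le x^*$, then (3.3) holds because $\sigma_-$ supports $k$. If $z'\ge x^*$, then (4.6) gives $s(x')-s(z')\le\eta C|E(z)|\le|E(z)|$.

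In the remaining case $z'<x^*<x'$, put $d=x'-x^*$ and $z''=\max(\alpha,z'-cd)$ with $c$ small. By (A1) and (A4), $\partial_2u$ is negative and bounded away from zero on $[\alpha,x^*]\times[x^*,\beta]$. So $u(z'',x^*)\ge u(z',x')>U(z)$, and (3.3) for $\sigma_-$ gives $\sigma(z'')\ge E(z)$. Since $E(z)>\sigma(z)\ge\sigma(\alpha)$, we must have $z''=z'-cd$. Therefore

$$s(z')-s(x')=\sigma(z')-\eta\sigma(x')\ge E(z)+cd-\eta Cd\ge e(z).$$

One sufficiently small $\eta$ works in all cases. By Lemma 1, $k$ is Kantian under $s$. ■

### 4.3. How many followers does the test require?

When two followers of an increasing maxim face each other, the possible outcomes are the profiles $(x,x)$ with $k(x)=x$. Under a monotonicity condition, this one encounter decides whether the maxim is Kantian.

**Proposition 4 (Two followers suffice).** *Let $k$ be regular and increasing. Suppose that $M(z,x)$ is strictly increasing in $x$ and that $m$ is nondecreasing. Then $k$ is Kantian under some scale if and only if $x^*$ is its only fixed point. In that case it is Kantian under the $C^2$ scale $\sigma$, and for each interior $z$ the only stable response under $\sigma$ is $k(z)$.*

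The condition on $m$ is automatic if $M$ is also nondecreasing in $z$.

*Proof.* Necessity is part of Proposition 3. Conversely, each factor in (4.4) is nonincreasing, and so is $\rho_0$. With $\rho=\rho_0$, the bracket in (3.2) is strictly decreasing in $x$ and vanishes at $x=k(z)$. It therefore has the sign of $k(z)-x$.

On the path of deviations from $(z_0,k(z_0))$ we have

$$\sigma(k(z))-\sigma(x)=E(z_0)-E(z).$$

Since $E$ is strictly increasing, the payoff rises while $z<z_0$ and falls while $z>z_0$. So $(z_0,k(z_0))$ is stable. If $z$ is interior and $x\ne k(z)$, a small $t$ with the sign of $k(z)-x$ is admissible and profitable. ■

**Example 1 (Bertrand, unknown rival).** Let $u=x(10-x+z/2)$ on $X=[1,20]$. Then $x^*=10$ and $M=4-(20+z)/x$. For the maxim $k(z)=5+z/2$ we get $m(z)=z/k(z)$, so (4.4) telescopes to $10/z$. The formula recovers the ordinary multiplicative scale.

Now let the rival's best response be $R_\theta(x)=\theta+x/4$, where $\theta\in[1,\bar\theta]$ is unknown and $\bar\theta<60/11$. Sloev and Lianos (2026c) obtain local implementation of the Stackelberg outcome for $\theta=5$. We construct one scale under which that outcome is the unique global equilibrium for every $\theta$. As with the supply functions of Klemperer and Meyer (1989), the maxim will pass through the optimum of each state.

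The Stackelberg outcome against type $\theta$ is

$$z_\theta=\frac{20+15\theta}{14}<\frac{80}{11},\qquad x_\theta=\frac4{15}(20+z_\theta).$$

Choose $\bar z\in(z_{\bar\theta},80/11)$. Let $\ell$ be the line through $(\bar z,4(20+\bar z)/15)$ and $(10,10)$. Its slope $\lambda$ lies in $(1/3,1)$. Choose $\hat z$ slightly above $10$ with $\lambda M(\hat z,\ell(\hat z))<1$. Let $k$ equal $4(20+z)/15$ up to $\bar z$, follow $\ell$ up to $\hat z$, and continue in proportion to $20+z$. Round the two corners by convolution with a narrow smooth symmetric kernel.

The function $(20+z)k'-k$ has derivative $(20+z)k''$. It rises from zero at the first corner and returns to zero at the second, so it is nonnegative. Hence $m$ is nondecreasing, with values in $[1/4,1/\lambda)$. Also $4/15\le k'\le\lambda<1$ and $k(10)=10$. Proposition 4 applies.

Since $R_\theta$ takes interior values, the equilibria under $\sigma$ are the solutions of $z=R_\theta(x)$, $x=k(z)$. The map $k\circ R_\theta$ is a contraction, so $(z_\theta,x_\theta)$ is the only one. The bound on $\bar\theta$ is sharp. At $\theta=60/11$ the Stackelberg outcome is a diagonal profile other than $(10,10)$, which no scale makes stable.

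For decreasing maxims the situation is different. Consider the public-good payoff $u=z-e^x$, that is, the total contribution $z+x$ less the cost $x+e^x$. We measure actions from the efficient level and take $X=[-2,2]$. Translating $X$ has no effect on (3.1).

**Proposition 5 (No bounded test for decreasing maxims).** *In this game, for every $n$ there is a regular decreasing maxim that admits no improvement with at most $n$ followers but is Kantian under no scale.*

*Proof.* For a $C^1$ scale with positive derivative, write $G(y)=y-\ln s'(y)$. The derivative (3.2) becomes $e^{G(z)-z}-e^{G(x)}$. It vanishes at $(z,k(z))$ exactly when

$$G(k(z))=G(z)-z,\tag{4.7}$$

which is (4.1) for this game. If $0<G'<1$, the derivative is strictly decreasing along every path of deviations, so (4.7) implies stability.

Let $G_0(z)=z/2+(z^3-z)/30$, so that $14/30\le G_0'\le26/30$. With $G=G_0$, equation (4.7) defines an odd regular decreasing maxim $k_0$. For $z>0$,

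$$G_0(|k_0(z)|)-G_0(z)=(z-z^3)/15.$$

Thus $k_0$ exchanges $1$ and $-1$, and $|z|<|k_0(z)|<1$ for $0<|z|<1$.

Choose a nondegenerate interval $B=[b_1,b_2]\subset(0,1)$ with $|k_0(b_1)|>b_2$, and a nonzero smooth function $\psi$ supported in its interior. For small $\varepsilon>0$, define $k$ by

$$G_0(k(z))=G_0(z)-z+\varepsilon\psi(z).$$

This maxim is regular and decreasing. It agrees with $k_0$ off $B$, and $k(B)=k_0(B)$. Hence $|z|<|k(z)|<1$ still holds for $0<|z|<1$, and every orbit visits $B$ at most once. For $z\in B$, we have $k^{-j}(z)\to0$ and $k^{2j}(z)\to1$ as $j\to\infty$.

Suppose that $k$ is Kantian under some scale. By Proposition 2 and Lemma 3, (4.7) holds everywhere for a continuous $G$. The function $D=G-G_0$ then satisfies $D(k(z))-D(z)=-\varepsilon\psi(z)$. Summing along the full orbit of any $z\in B$ gives

$$D(1)-D(0)=-\varepsilon\psi(z).$$

This is impossible, because $\psi$ is not constant on $B$.

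Now take at most $n$ actions $z_i$. The preimages $k^{-j}(B)$, $j=1,\dots,n+1$, are disjoint, so one of them contains no $z_i$. For this $j$, set

$$G=G_0+\varepsilon\sum_{l=0}^{j-1}\psi\circ k^l.$$

Then $G(k(z))=G(z)-z+\varepsilon\psi(k^j(z))$, so (4.7) holds at every $z_i$. If $\varepsilon$ is small enough, depending only on $n$ and $\psi$, then $0<G'<1$. Each $(z_i,k(z_i))$ is therefore stable under the scale defined by $G$.

Every comparison $(z_i,z',x')$ satisfies (3.3) strictly under this scale. Otherwise we could raise $z'$ and lower $x'$ until equality holds, and obtain a profitable deviation. The summation in Lemma 2 now excludes an improvement. ■

*Remark.* The proof uses only the number of distinct actions $z_i$. The periodic points of $k$ are $0$ and $\pm1$. For $n\ge3$, the maxim therefore also passes the test in every closed group of followers, of any size. Nevertheless, by Proposition 2, some large group facing outsiders can improve on it. The phenomenon parallels the failure of finite axiomatizability in measurement theory (Scott and Suppes, 1958).

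## 5. Discussion

Sher (2020) observes that Kantian equilibrium needs a privileged way of measuring actions, which preferences do not supply. Propositions 2 and 3 show what remains when no measurement is privileged. For regular maxims, the hypothesis that a player is Kantian in some units says precisely that her maxim is efficient. That property survives any common increasing relabeling of actions.

The hypothesis also separates Kantian optimization from familiar moral preferences. Consider an altruist with weight $\kappa<1$ on an identical partner's payoff, or a Homo moralis with degree of morality $\kappa<1$ (Alger and Weibull, 2013). If the reaction function is continuous and interior, it has a fixed point, and the first-order condition there reads $M=\kappa$. The fixed point is therefore not $x^*$, and no scale reproduces this behavior.

For the theory of commitment, the results describe the available instruments. In delegation models, an owner shifts her reaction curve by distorting a manager's objective (Vickers, 1985; Fershtman and Judd, 1987). A choice of scale can produce only those regular reaction curves that are efficient. Example 1 shows that this leaves considerable room. The same scale yields leadership against every Nash rival in a range, and yields the joint-profit price against an identical Kantian.

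The characterization has limits. It treats two-player encounters and compact action sets. For nonmonotone maxims we have only the finite statement of Lemma 2. Outside the conditions of Proposition 4, we have not determined when the kink allowed by Proposition 3 can be removed.

## 6. Conclusion

We asked which reaction functions a Kantian can adopt by choosing a common scale. Under (A1)–(A4), the regular maxims available to her are exactly those that no finite group of followers can improve upon without harming their opponents. Given her payoff function, such a maxim also largely reveals the scale behind it. The units of Kantian reasoning, usually taken as an input to the theory, can in these cases be recovered from behavior.
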